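# The Price of Revenue Monotonicity When Advertiser Groups Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher often requires the ads that appear together to share a format. Goel, Hajiaghayi, and Khani [8] model this as an auction of $k$ identical items in which all winners come from one of several disjoint groups. They seek truthful mechanisms that satisfy Revenue Monotonicity (RM): new bidders and higher bids never lower the expected revenue. We ask how much welfare RM costs when an advertiser may belong to several groups. This model contains every downward-closed single-parameter auction.

We consider randomized mechanisms that are truthful in expectation, are individually rational, and never pay the bidders. Suppose that values per click lie in $[1,H]$ and that click probabilities are public and may differ arbitrarily. We prove that the worst-case Price of Revenue Monotonicity (PoRM) is $\Theta(\log H/\log\log H)$. The lower bound uses only the arrival of new bidders. We also determine, up to constants, the whole trade-off between welfare and the factor by which revenue is allowed to fall.

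For unrestricted valuations, we show that the worst-case PoRM is between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k/\log\log k)$. If a constant fraction of the welfare is required instead, then new bidders can force the revenue down by a factor $\Omega(\log k)$, which is tight when the fraction is at most $1/29$. We place no restriction on running time.

## 1 Introduction

An advertising slot can usually be filled in several ways, such as a column of text-ads, a row of small images, or a sequence of videos. An auction decides which ads appear and what they pay. The firm that runs the auction also works to attract advertisers, and it expects that success in this work will not cost it money.

Goel and Khani [9] turn this expectation into a design requirement. A mechanism satisfies *Revenue Monotonicity* (RM) if its revenue cannot fall when bidders join or bids rise. The Vickrey–Clarke–Groves (VCG) mechanism violates it. Suppose that a slot holds either one image-ad or two text-ads, and every ad is worth 1. With one bidder of each kind, VCG earns 1. Once a second text bidder arrives, it earns nothing. The *Price of Revenue Monotonicity* (PoRM) of a truthful RM mechanism is the worst-case ratio of the maximum welfare to the welfare it obtains.

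Goel, Hajiaghayi, and Khani [8] show that randomization can make this price small. For the Combinatorial Auction with Identical Items (CAII), where bidders with public demands compete for $k$ items, they obtain PoRM 3. For the multi-group version (MCAII), where the winners must come from a single group, they obtain $O(\log k)$.

The groups of MCAII partition the bidders, so each advertiser has exactly one format. An advertiser can, however, supply her ad in several formats. We call the resulting problem the *Overlapping-group Combinatorial Auction with Identical Items* (OCAII), and we ask:

> *What is the price of revenue monotonicity when groups overlap? In particular, can randomization keep it bounded by a constant?*

We show that it cannot, and we find the exact order of the price in terms of the range of values per click. To our knowledge, this is the first unbounded lower bound on the PoRM of randomized mechanisms for single-parameter bidders under a fixed, public feasibility constraint.

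## 2 Related Works

Goel and Khani [9] introduce PoRM and give a deterministic mechanism for CAII with PoRM $O(\log^2k)$. They also prove a logarithmic lower bound for deterministic mechanisms that satisfy anonymity and independence of irrelevant alternatives. Their hard instance has two groups, so one coin flip defeats it.

The closest work is that of Goel, Hajiaghayi, and Khani [8]. Besides the two mechanisms mentioned above, they offer informal evidence for an $\Omega(\log k)$ lower bound on randomized mechanisms for MCAII. Our upper bound shows that this lower bound does not hold, even with overlap. Our lower bound shows that a growing loss is nevertheless unavoidable when groups overlap. It makes no claim about disjoint groups.

Rastegari, Condon, and Leyton-Brown [16, 17] study the conflict between RM and maximal allocations, for randomized and for deterministic mechanisms. Ausubel and Milgrom [3] give a submodularity condition under which VCG satisfies RM. Dughmi, Roughgarden, and Sundararajan [7] identify matroids as the feasibility constraints for which it does. Hartline [13] observes that with multi-parameter bidders it fails already in matching markets.

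Hart and Reny [12] and Ben-Moshe, Hart, and Nisan [4] study monotonicity of the revenue from one buyer of several goods. Chen et al. [6] ask how an optimal auction for one prior performs on a dominating prior. The objective in these works is Bayesian revenue rather than welfare.

Afshinmehr et al. [1] show that clock auctions with $n$ bidders lose a factor $\Theta(\log n/\log\log n)$ of the welfare under downward-closed constraints. Like ours, their hard instance is a tree whose branching grows rapidly with depth. Their bound rests on the limited information that a clock auction can obtain, so it does not apply to RM mechanisms, which see every bid.

We use several familiar tools:

- the payment inequalities behind Myerson's characterization [14];
- random prices on a logarithmic scale and the equal-revenue distribution, as in competitive auctions [10, 11];
- VCG after a random admission step, which Chawla, Fu, and Karlin [5] use for another purpose;
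- random cancellation of winners to make an expectation exact [2, 8];
- graphs of polynomials as sets with small intersections [15].

## 3 Our Results and Overview of Techniques

The precise definitions are in Section 4. Briefly, an instance has *spread* $H$ if values per click lie in $[1,H]$, and $H=\infty$ means that valuations are unrestricted. A mechanism is *$\gamma$-RM* if new bidders and higher bids reduce its expected revenue by a factor of at most $\gamma$. Thus RM is the case $\gamma=1$. It has *welfare factor* $\alpha$ if its expected welfare is always at least $1/\alpha$ of the maximum. *Truthful* means truthful in expectation and individually rational, with nonnegative payments.

**Theorem 1.** *Consider an OCAII instance with $k$ items and spread $H\le\infty$, and let $\Lambda=2+2\ln\min(H,k)$. For every $\gamma\in[1,\Lambda/2]$ there is a truthful $\gamma$-RM mechanism with welfare factor*
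$$10\cdot\frac{\Lambda/\gamma}{\ln(\Lambda/\gamma)}.$$

**Theorem 2.** *For all $\alpha,\gamma\ge1$ there is an OCAII instance with $n$ unit-demand bidders, $k\le n$ items, unequal public click probabilities, and spread $H$, where*
$$\log H=O(\alpha\gamma\log 2\alpha)\qquad\text{and}\qquad \log n=O(\alpha^2\gamma\log2\alpha),$$
*in which no truthful mechanism with welfare factor $\alpha$ is $\gamma$-RM. This holds even if $\gamma$-RM is required only for the addition of bidders.*

A hard instance stays hard if we enlarge the spread or add unused items. The two theorems therefore give the following worst-case bounds.

**Corollary 1.**

1. *Over instances of spread $H$ with arbitrary public click probabilities, the best possible PoRM is $\Theta(\log H/\log\log H)$. More generally, the best welfare factor of truthful $\gamma$-RM mechanisms is $\Theta(x/\ln x)$, where $x=2+(\ln H)/\gamma$.*
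2. *Over instances with $k$ items and unrestricted valuations, the best possible PoRM is $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k/\log\log k)$.*
3. *Over the instances of part 2, for every fixed $\alpha\ge29$, the best $\gamma$ attainable by truthful mechanisms with welfare factor $\alpha$ is $\Theta(\log k)$. The lower bound holds for every fixed $\alpha\ge1$.*

For part 3, and for part 1 when $\gamma>\Lambda/2$, apply Theorem 1 with $\gamma=\Lambda/2$ and note that $20/\ln2<29$. We do not close the gap in part 2.

**The mechanism.** Consider first two approaches that fall short. We could post a random price per click and select the feasible set of accepting bidders that pays the most. This satisfies RM, but the standard analysis gives only a factor $O(\log H)$. We could also admit each bidder with probability $q$ and run VCG. This obtains a $q$ fraction of the welfare but violates RM.

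The second approach improves when $q$ is itself random, with density $\varepsilon/q^2$ on $[\varepsilon,1]$. Its welfare is then at least an $\varepsilon\ln(1/\varepsilon)$ fraction of the maximum. Its revenue telescopes to a monotone function *minus* $\varepsilon$ times the maximum welfare. For $\varepsilon$ of order $1/\log H$, posted prices can collect this missing term, up to an error comparable to a single valuation. We remove the error by treating the highest bidder separately and adjusting the size of the lottery she buys.

**The lower bound.** We want a market in which no truthful mechanism earns much, containing a smaller market in which good welfare forces high revenue. Independent equal-revenue bids give the first property.

To create competition, we divide the range of bids into bands. The seller must label the bidders by band, and only a small quota of each label may win. With honest labels, bidders compete within every band and pay accordingly. The difficulty is that feasibility cannot depend on the bids. The seller can give high bidders low labels, whose quotas are large, and serve them almost for free.

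We therefore chain many stages together, letting the labels of earlier stages determine which pool of bidders is eligible in the next. The smaller market contains only the pools reached by honest labels. A false label can gain one stage, but it leads to nearly empty pools afterwards. In the larger market every pool is present. The pools grow so quickly that choosing among them hardly increases the revenue.

## 4 Preliminary

There are $k$ identical items and $n\ge2$ bidders with public demands in $\{1,\dots,k\}$. Public groups $G^{(1)},\dots,G^{(m)}$ cover the bidders and may overlap. A set of bidders is *feasible* if it lies within one group and its total demand is at most $k$.

The feasible family is downward closed, contains all singletons, and has no set larger than $k$. Conversely, every such family is an OCAII instance: take unit demands and let the maximal sets be the groups.

Bidder $i$ has a public click probability $c_i>0$ and a private value per click $b_i\in[1,H]$. Her valuation for winning is $v_i=c_ib_i$, and $v_i=0$ means that she is absent. A profile $v$ is *admissible* if $v_i\in\{0\}\cup[c_i,Hc_i]$ for all $i$. When $H=\infty$, every nonnegative profile is admissible.

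We write $v(S)=\sum_{i\in S}v_i$ and $v_{\max}=\max_iv_i$. The profile $v^{-i}$ is $v$ with $v_i$ replaced by zero, and $v_Q$ is $v$ with all valuations outside $Q$ replaced by zero. The maximum welfare $\mathrm{OPT}(v)=\max_{S\text{ feasible}}v(S)$ is nondecreasing in $v$ and satisfies
$$0\le \mathrm{OPT}(v)-\mathrm{OPT}(v^{-i})\le v_i.\tag{1}$$

A mechanism $\mathcal M=(w,p)$ selects a random feasible set. Bidder $i$ wins with probability $w_i(v)$ and has expected payment $p_i(v)$. The mechanism is *truthful* if, for all admissible profiles and reports,
$$v_iw_i(v)-p_i(v)\ \ge\ v_iw_i(v_i',v_{-i})-p_i(v_i',v_{-i})\qquad\text{and}\qquad 0\le p_i(v)\le v_iw_i(v).$$
For $H=\infty$ these are the mechanisms considered in [8].

Let $\mathrm{REV}(\mathcal M,v)=\sum_ip_i(v)$ and $\mathrm{WF}(\mathcal M,v)=\sum_iv_iw_i(v)$. The mechanism is *$\gamma$-RM* if $\mathrm{REV}(\mathcal M,u)\le\gamma\,\mathrm{REV}(\mathcal M,v)$ for all admissible $u\le v$. It has *welfare factor* $\alpha$ if $\mathrm{WF}(\mathcal M,v)\ge\mathrm{OPT}(v)/\alpha$ for all admissible $v$.

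We use the following standard consequence of truthfulness. Fix the other reports, and let $(w,p)$ and $(w',p')$ be a bidder's outcomes at admissible valuations $z<z'$. Her two incentive constraints give
$$z(w'-w)\ \le\ p'-p\ \le\ z'(w'-w),\qquad\text{and hence } w\le w'.\tag{2}$$

## 5 Overlapping-group Combinatorial Auction with Identical Items

In this section we prove Theorem 1. Let $\varepsilon=\gamma/\Lambda\le1/2$. We first build two auxiliary mechanisms, $\mathcal S$ and $\mathcal E$, which are defined and truthful on *all* nonnegative profiles. We then define the final mechanism and establish its truthfulness, its revenue, and its welfare, in that order.

Let $\Phi_q(v)=E[\mathrm{OPT}(v_Q)]$, where $Q$ contains each bidder independently with probability $q$. This function is nondecreasing in $v$. By restricting an optimal set to $Q$, and by (1),
$$\Phi_q(v)\ge q\,\mathrm{OPT}(v)\qquad\text{and}\qquad 0\le\Phi_q(v)-\Phi_q(v^{-i})\le qv_i.\tag{3}$$

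**Definition 1 (mechanism $\mathcal S$).** Draw $q$ with density $\varepsilon/q^2$ on $[\varepsilon,1]$, draw $Q$ as above, and run VCG among the bidders of $Q$. The density has total mass $1-\varepsilon$. With the remaining probability nobody wins.

Mechanism $\mathcal S$ is truthful because its random choices do not depend on the reports.

**Lemma 1.** *For every profile $v$,*
$$\mathrm{REV}(\mathcal S,v)=\Phi_\varepsilon(v)-\varepsilon\,\mathrm{OPT}(v)\qquad\text{and}\qquad \mathrm{WF}(\mathcal S,v)\ge\varepsilon\ln(1/\varepsilon)\,\mathrm{OPT}(v).$$

*Proof.* VCG charges each $i\in Q$ the value she receives minus her marginal contribution to the welfare. Its revenue on $Q$ is therefore
$$\mathrm{OPT}(v_Q)-\sum_{i\in Q}\big(\mathrm{OPT}(v_Q)-\mathrm{OPT}(v_{Q\setminus\{i\}})\big).$$
The expectation defining $\Phi_q$ is linear in each bidder's admission probability. Hence its derivative in $q$ is
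$$\Phi_q'=\sum_iE\big[\mathrm{OPT}(v_{Q\cup\{i\}})-\mathrm{OPT}(v_{Q\setminus\{i\}})\big].$$
The $i$th difference is independent of the event $i\in Q$, so the expected revenue given $q$ is $\Phi_q-q\Phi_q'$. Integrating,
$$\mathrm{REV}(\mathcal S,v)=\varepsilon\int_\varepsilon^1\frac{\Phi_q-q\Phi_q'}{q^2}\,dq=\varepsilon\Big[-\frac{\Phi_q}{q}\Big]_\varepsilon^1=\Phi_\varepsilon(v)-\varepsilon\,\mathrm{OPT}(v).$$
The welfare is $\varepsilon\int_\varepsilon^1\Phi_q\,q^{-2}dq$, and (3) gives the stated bound. ∎

The second mechanism collects a prescribed fraction of the maximum welfare, up to a small error.

**Lemma 2.** *There is a mechanism $\mathcal E$, truthful on all nonnegative profiles, such that for every admissible $v$,*
$$\big|\mathrm{REV}(\mathcal E,v)-\mathrm{OPT}(v)/\Lambda\big|\le 3v_{\max}/\Lambda.$$

*Proof.* Set $\kappa_i=c_i$ if $H\le k$, and $\kappa_i=1$ otherwise. For $z>0$, let $S_z(v)$ be a feasible subset of $\{i:v_i\ge z\kappa_i\}$ of maximum $\kappa$-weight, with ties broken by a fixed order on sets.

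The *offer $z$* selects $S_z(v)$ and charges each winner $z\kappa_i$. It is truthful, since a report matters only through whether it accepts the price. Define
$$I(v)=\int_0^\infty\kappa(S_z(v))\,dz.$$
For an optimal set $S$ we have $\mathrm{OPT}(v)=\int_0^\infty\kappa(\{i\in S:v_i\ge z\kappa_i\})\,dz$. Also, removing bidder $i$ lowers $\kappa(S_z)$ by at most $\kappa_i$, and only for $z\le v_i/\kappa_i$. Thus
$$\mathrm{OPT}(v)\le I(v)\qquad\text{and}\qquad0\le I(v)-I(v^{-i})\le v_i.\tag{4}$$

We first construct a truthful mechanism with expected payments $g_i(v)/\Lambda$ such that, for admissible $v$,
$$I(v)-2v_{\max}\le\sum_ig_i(v)\le I(v).\tag{5}$$

*Case $H\le k$.* Make the offer $z=1$ with probability $1/\Lambda$, and make an offer $z\in(1,H]$ with density $1/(\Lambda z)$. The total probability is $1/2$, and otherwise nobody wins. For admissible $v$ we have $S_z=S_1$ when $z\le1$, and $S_z=\emptyset$ when $z>H$. So the revenue is exactly $I(v)/\Lambda$.

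*Case $H>k$.* Let $m_i=\max_{j\ne i}v_j$. Bidder $i$ wins with probability $w_i$ and pays $g_i/\Lambda$, where
$$w_i=\frac1\Lambda\int_{m_i/k}^{m_i}\mathbf 1[i\in S_z(v)]\,\frac{dz}z,\qquad g_i=\int_{m_i/k}^{m_i}\mathbf 1[i\in S_z(v)]\,dz.$$
Both are zero if $m_i=0$. She faces a random offer whose distribution she cannot influence, so truthfulness holds.

To realize these probabilities, let $h$ be a highest bidder. Every $i\ne h$ has $m_i=v_{\max}$. Draw $z\in[v_{\max}/k,v_{\max}]$ with density $1/(\Lambda z)$ and select $S_z\setminus\{h\}$. This uses probability at most $1/2$. On a disjoint event of probability $w_h\le1/2$, select $h$ alone.

The upper bound in (5) is immediate. For the lower bound, the range $z<v_{\max}/k$ contributes at most $v_{\max}$ to $I(v)$ because $|S_z|\le k$. Bidder $h$ also contributes at most $v_{\max}$. The rest of $I(v)$ is $\sum_{i\ne h}g_i$.

In both cases, let $\rho(v)=\mathrm{OPT}(v)/I(v)\in[0,1]$, with $\rho(0)=0$. Mechanism $\mathcal E$ keeps each winner $i$ with probability $\rho(v^{-i})$ and multiplies her expected payment by the same number. This number does not depend on her report, so $\mathcal E$ is truthful.

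The claim is trivial for $v=0$. For $v\neq0$,
$$I(v)\big(\rho(v)-\rho(v^{-i})\big)=\big(\mathrm{OPT}(v)-\mathrm{OPT}(v^{-i})\big)-\rho(v^{-i})\big(I(v)-I(v^{-i})\big).$$
By (1) and (4), the right side is a difference of two numbers in $[0,v_{\max}]$. Hence $|\rho(v)-\rho(v^{-i})|\le v_{\max}/I(v)$. By (5), the quantity $\Lambda\,\mathrm{REV}(\mathcal E,v)=\sum_ig_i\rho(v^{-i})$ is within $v_{\max}$ of $\rho(v)\sum_ig_i$, which is within $2v_{\max}$ of $\mathrm{OPT}(v)$. ∎

Let $\mathcal N$ run $\mathcal S$ or $\mathcal E$ with probability $1/2$ each. We define its *target revenue* to be
$$T(v)=\tfrac12\Big(\Phi_\varepsilon(v)-\big(1-\tfrac1\gamma\big)\varepsilon\,\mathrm{OPT}(v)\Big).$$
By (3),
$$\frac{\Phi_\varepsilon(v)}{2\gamma}\le T(v)\le\frac{\Phi_\varepsilon(v)}2.\tag{6}$$

**Definition 2 (leader).** Sort the bidders by decreasing valuation, breaking ties by index. The first bidder $h$ is the *leader*, and the second is the *runner-up*. Let $\theta$ be the runner-up's valuation, and let $\bar v_i=\min(v_i,\theta)$ for all $i$.

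**Observation 1.** *For admissible $v$, we have $|T(\bar v)-\mathrm{REV}(\mathcal N,v^{-h})|\le\theta$.*

*Proof.* The profile $v^{-h}$ is admissible and its largest valuation is $\theta$. Since $\varepsilon/\gamma=1/\Lambda$, Lemmas 1 and 2 give
$$|\mathrm{REV}(\mathcal N,v^{-h})-T(v^{-h})|\le\frac{3\theta}{2\Lambda}\le\frac{3\theta}4.$$
Moreover $v^{-h}=\bar v^{-h}$. By (1) and (3), $2(T(\bar v)-T(v^{-h}))$ is a difference of two numbers in $[0,\varepsilon\theta]$. Therefore $|T(\bar v)-T(v^{-h})|\le\theta/4$. ∎

For $z\ge0$, let $U(z)$ be the utility of bidder $h$ in $\mathcal N$ when she truthfully reports $z$, the runner-up reports zero, and all others report as in $v$. Since $\mathcal N$ is truthful, $U$ is a maximum of affine functions with slopes in $[0,1]$, and $U(0)=0$. So $U$ is nondecreasing and 1-Lipschitz.

**Definition 3 (mechanism $\mathcal M$).** Let
$$P=\frac{2\theta+T(\bar v)-\mathrm{REV}(\mathcal N,v^{-h})}5,\qquad y=\frac{P+U(\theta)/5}{\theta},$$
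with $y=1/5$ if $\theta=0$.

1. With probability $1/5$, run $\mathcal N$ on $v^{-h}$ with its payments, and drop $h$ if she is selected.
2. With probability $y$, select the leader alone and charge her $P/y$.
3. Otherwise nobody wins.

Observation 1 gives $P\in[\theta/5,3\theta/5]$. Since $U(\theta)\in[0,\theta]$, we have $y\in[1/5,4/5]$, so the probabilities are valid.

**Lemma 3.** *Mechanism $\mathcal M$ is truthful.*

*Proof.* Fix a bidder $i$ with valuation $z$, and fix the other reports. Let $j$ be the first of the other bidders in the sorted order, and put $\theta=v_j$. Let $U$ be the utility function of $i$ in $\mathcal N$ when $j$'s report is replaced by zero.

If $i$'s report does not make her the leader, then $j$ is the leader. Bidder $i$ then receives one fifth of her outcome in $\mathcal N$ with $j$'s report set to zero. Her utility is at most $U(z)/5$, with equality if the report is truthful.

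If her report makes her the leader, her outcome $(y,P)$ does not otherwise depend on the report. Her utility is
$$yz-P=U(\theta)/5+y(z-\theta).$$
Since $y\ge1/5$ and $U$ is 1-Lipschitz, this is at least $U(z)/5$ when $z\ge\theta$ and at most $U(z)/5$ when $z\le\theta$.

A truthful leader has $z\ge\theta$ and a truthful non-leader has $z\le\theta$. So the truthful report is optimal, and it yields utility at least $U(z)/5\ge0$. All payments are nonnegative. ∎

**Lemma 4.** *Mechanism $\mathcal M$ is $\gamma$-RM.*

*Proof.* Its revenue is exactly
$$\mathrm{REV}(\mathcal M,v)=P+\tfrac15\mathrm{REV}(\mathcal N,v^{-h})=\tfrac15\big(2\theta+T(\bar v)\big).$$
Let $u\le v$. The second highest valuation of $u$ is at most that of $v$, so $\bar u\le\bar v$. By (6),
$$T(\bar u)\le\tfrac12\Phi_\varepsilon(\bar u)\le\tfrac12\Phi_\varepsilon(\bar v)\le\gamma\,T(\bar v).$$
Thus each term of the revenue at $u$ is at most $\gamma$ times the corresponding term at $v$. ∎

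**Lemma 5.** *Mechanism $\mathcal M$ has welfare factor $10/(\varepsilon\ln(1/\varepsilon))$.*

*Proof.* The leader wins with probability at least $1/5$, and $\mathcal S$ is run on $v^{-h}$ with probability $1/10$. By Lemma 1, inequality (1), and $\varepsilon\ln(1/\varepsilon)\le1$,
$$\mathrm{WF}(\mathcal M,v)\ge\frac{v_h}5+\frac{\varepsilon\ln(1/\varepsilon)}{10}\big(\mathrm{OPT}(v)-v_h\big)\ge\frac{\varepsilon\ln(1/\varepsilon)}{10}\,\mathrm{OPT}(v).\qquad∎$$

Lemmas 3, 4, and 5 prove Theorem 1.

## 6 Lower Bound for Randomized Mechanisms

In this section we prove Theorem 2. We define an instance and two random profiles $u\le v$. We then show that every truthful mechanism earns little on $v$, while good welfare on $u$ requires large revenue.

Fix a power of two $t\ge2$ and an integer $s\ge2$. They will be the numbers of stages and of bands. Put
$$D=t^2,\qquad \ell=\log_2D,\qquad H=D^s,\qquad n_a=H^{2a}\quad(0\le a\le t).$$
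Note that $\ell$ is even and that each $n_a$ is a power of two. For $1\le a\le t$, let $\mathbb F_a$ be the field with $n_a$ elements. The bidders of *stage* $a$ are the points of $\mathbb F_a\times\mathbb F_a$, and each has click probability $1/n_a$.

A *labeling* of stage $a$ is a function $\sigma_a:\mathbb F_a\to\{0,\dots,s-1\}$. It gives bidder $(x,x')$ the label $\sigma_a(x)$. The number of sequences $(\sigma_1,\dots,\sigma_{a-1})$ is $M_a=s^{n_1+\dots+n_{a-1}}\le s^{2n_{a-1}}$. Since $H\ge4^s\ge2\ln s$,
$$\ln M_a\le Hn_{a-1}=n_a/H.\tag{7}$$
There are $n_a^{n_a/t}$ polynomials over $\mathbb F_a$ of degree less than $n_a/t$. This is at least $M_a$, because $n_a\ge s$ and $n_a/t\ge2n_{a-1}$.

**Definition 4 (pools).** Assign a different polynomial of degree less than $n_a/t$ to each sequence $(\sigma_1,\dots,\sigma_{a-1})$. The *pool* $Z(\sigma_1,\dots,\sigma_{a-1})$ is the graph of that polynomial.

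A pool of stage $a$ has $n_a$ bidders, one for each first coordinate. Two different pools of that stage share fewer than $n_a/t$ bidders. We discard bidders who belong to no pool.

**Definition 5 (feasible sets).** A set $S$ is feasible if there are labelings $\sigma_1,\dots,\sigma_t$ such that, for every stage $a$:

1. the stage-$a$ members of $S$ lie in $Z(\sigma_1,\dots,\sigma_{a-1})$;
2. for each $r$, at most $C_{a,r}=2n_a/(tD^r)$ of them have label $r$ under $\sigma_a$.

Each quota $C_{a,r}$ is a positive integer. The family is downward closed and contains all singletons. It is therefore an OCAII instance with unit demands, and we may take $k=n\le\sum_an_a^2\le2H^{4t}$.

**Definition 6 (the large market).** In profile $v$ all bidders are present. Their values per click are independent, with
$$\Pr[b_i=2^j]=\frac{2^{-j-1}}{1-1/H}\qquad(0\le j<s\ell).$$
Write $b_i=D^{r_i}2^{o_i}$ with $0\le r_i<s$ and $0\le o_i<\ell$. We call $r_i$ the *band* of bidder $i$ and $o_i$ her *offset*.

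The probability of a pair $(r,o)$ is proportional to $D^{-r}2^{-o}$, so band and offset are independent. Summing geometric series gives
$$\Pr[b_i\ge2^j]\le2^{-j},\qquad 2^{-o-1}\le\Pr[o_i=o]\le2^{-o},\qquad E[D^{r_i}]\le s.\tag{8}$$
The last inequality holds because $\Pr[r_i=r]\le\Pr[b_i\ge D^r]\le D^{-r}$.

**Definition 7 (the small market).** For $a=1,\dots,t$ in turn, let $Z_a=Z(\tau_1,\dots,\tau_{a-1})$, and let $\tau_a$ be the labeling that gives every member of $Z_a$ her band. Profile $u$ is obtained from $v$ by removing all bidders outside $Z_1\cup\dots\cup Z_t$. The *base profile* $\beta$ has $\beta_i=D^{r_i}/n_a$ for $i\in Z_a$, and is zero elsewhere.

Thus $u_i=\beta_i2^{o_i}$. The pool $Z_a$ depends only on the bands in earlier stages. In particular, given the earlier stages, the bids of stage $a$ still have the product distribution of Definition 6.

We need a standard bound on expected maxima.

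**Observation 2.** *Let $X_1,\dots,X_M$ be random variables, possibly dependent. Suppose each has mean at most $\mu$ and is distributed as a sum of independent variables with values in $[0,B]$. Then $E[\max_jX_j]\le2\mu+B\ln M$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $E[e^{X_j/B}]\le e^{2\mu/B}$. By Jensen's inequality,
$$E[\max_jX_j]/B\le\ln\sum_jE[e^{X_j/B}]\le\ln M+2\mu/B.\qquad∎$$

From now on, $\mathcal M$ is an arbitrary truthful mechanism for this instance. We first bound its revenue in the large market.

**Lemma 6.** $E[\mathrm{REV}(\mathcal M,v)]\le3t$.

*Proof.* Fix a bidder $i$ of stage $a$, and fix the other bids. Let $(w^j,p^j)$ be her outcome when $b_i=2^j$, and let $J=s\ell-1$ be the largest exponent. We have $p^0\le w^0/n_a$. By (2) and (8), her expected payment is
$$p^0+\sum_{j=1}^J\Pr[b_i\ge2^j]\,(p^j-p^{j-1})\ \le\ \frac1{n_a}\Big(w^0+\sum_{j=1}^J(w^j-w^{j-1})\Big)=\frac{w^J}{n_a}.$$

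Call a bidder *top* if her value per click is $2^J$. This has probability $\pi\ge1/H$. Averaging over the other bids, the expected payment of $i$ is at most $\Pr[i\text{ is top and wins}]/(\pi n_a)$.

The winners of stage $a$ always lie in a single pool. By Observation 2, the largest number of top bidders in any pool of that stage has expectation at most $2\pi n_a+\ln M_a$. By (7), the expected revenue from stage $a$ is at most $2+\ln M_a/(\pi n_a)\le3$. ∎

Next we relate welfare to revenue in the small market.

**Lemma 7.** $E[\mathrm{WF}(\mathcal M,u)]\le\ell\,\big(4E[\mathrm{REV}(\mathcal M,u)]+E[\mathrm{OPT}(\beta)]\big)$.

*Proof.* Condition on all bands. This fixes $\beta$ and the set of bidders present in $u$. Take a present bidder $i$ and condition also on the other offsets. Changing $o_i$ now changes only coordinate $i$ of $u$.

Let $(w^o,p^o)$ be her outcome at valuation $\beta_i2^o$, and let $\bar w$ and $\bar p$ be the averages over $o_i$. By (2), (8), and $p^0\ge0$,
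$$\bar p\ \ge\ \sum_{o=1}^{\ell-1}\Pr[o_i\ge o]\,(p^o-p^{o-1})\ \ge\ \sum_{o=1}^{\ell-1}2^{-o-1}\cdot\beta_i2^{o-1}(w^o-w^{o-1})=\frac{\beta_i}4\big(w^{\ell-1}-w^0\big).$$
Since $w^o$ is nondecreasing in $o$, her contribution to the welfare is
$$\sum_o\Pr[o_i=o]\,\beta_i2^ow^o\ \le\ \ell\beta_iw^{\ell-1}\ \le\ \ell\,(4\bar p+\beta_iw^0)\ \le\ \ell\,(4\bar p+\beta_i\bar w).$$
Now take expectations and sum over the bidders. The winners form a feasible set, so $\sum_i\beta_iw_i(u)\le\mathrm{OPT}(\beta)$, and the lemma follows. ∎

It remains to compare the maximum welfare of $u$ with that of $\beta$.

**Lemma 8.** $E[\mathrm{OPT}(u)]\ge ts\ell/8$.

*Proof.* Call a bidder *strong* if her offset is at least $\ell/2$. A strong bidder of band $r$ has $b_i\ge tD^r$. By (8), the expected number of such bidders in $Z_a$ is at most $n_a/(tD^r)=C_{a,r}/2$.

For each $a$ and $r$, select all strong bidders of band $r$ in $Z_a$ if there are at most $C_{a,r}$ of them, and select none of them otherwise. The labelings $\tau_1,\dots,\tau_t$ show that the selected set is feasible.

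Condition on the earlier stages and on the bid of a strong bidder $i\in Z_a$ of band $r$. By Markov's inequality, with probability at least $1/2$ there are fewer than $C_{a,r}$ other such bidders in $Z_a$. In that case $i$ is selected.

There are $s\ell/2$ exponents $j$ that make a bidder strong, and each has probability at least $2^{-j-1}$. Hence each member of $Z_a$ contributes at least
$$\frac{s\ell}2\cdot\frac1{2n_a}\cdot\frac12=\frac{s\ell}{8n_a}$$
in expectation. Summing over the $n_a$ members and the $t$ stages proves the lemma. ∎

**Lemma 9.** $E[\mathrm{OPT}(\beta)]\le6s+2t$.

*Proof.* Let $S$ be feasible with labelings $\sigma_1,\dots,\sigma_t$. Let $a^*$ be the first stage with $\sigma_{a^*}\ne\tau_{a^*}$, or $t+1$ if there is none. We bound the contribution of each stage $a$ to $\beta(S)$.

*Stages $a<a^*$.* The winners lie in $Z_a$ and their labels are their bands. They contribute at most $\sum_rC_{a,r}D^r/n_a=2s/t$.

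*Stage $a=a^*$.* The winners contribute at most $\beta(Z_a)$.

*Stages $a>a^*$.* The winners lie in a pool other than $Z_a$. They contribute at most $Y_a=\max_{Z\ne Z_a}\beta(Z\cap Z_a)$, where the maximum is over the pools of stage $a$.

Therefore, for every realization of the bids,
$$\mathrm{OPT}(\beta)\le2s+\max_a\beta(Z_a)+\sum_{a=2}^tY_a.$$

By (8), each $\beta(Z_a)$ has mean at most $s$. It is distributed as a sum of independent terms bounded by $H/n_a\le1/H$. Observation 2 gives
$$E[\max_a\beta(Z_a)]\le2s+(\ln t)/H\le2s+1.$$
Given the stages before $a$, each $\beta(Z\cap Z_a)$ with $Z\ne Z_a$ is a sum of fewer than $n_a/t$ independent terms bounded by $H/n_a$. Its mean is at most $s/t$. Observation 2 and (7) give
$$E[Y_a]\le2s/t+(H/n_a)\ln M_a\le2s/t+1.$$
Adding these bounds proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $\mathcal M$ has welfare factor $\alpha$ and is $\gamma$-RM for the addition of bidders. Profile $v$ arises from $u$ by adding bidders, so Lemma 6 gives $E[\mathrm{REV}(\mathcal M,u)]\le3\gamma t$. By Lemmas 7, 8, and 9,
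$$\frac{ts\ell}{8\alpha}\ \le\ E[\mathrm{WF}(\mathcal M,u)]\ \le\ \ell\,(12\gamma t+6s+2t)\ \le\ \ell\,(6s+14\gamma t).$$
That is,
$$\frac1\alpha\le\frac{48}t+\frac{112\gamma}s.$$
Choose $t$ to be the power of two in $[96\alpha,192\alpha)$, and choose $s=\lfloor224\alpha\gamma\rfloor+1$. The right side is then smaller than $1/\alpha$, a contradiction. For these parameters,
$$\log_2H=2s\log_2t=O(\alpha\gamma\log2\alpha),\qquad \log_2n\le1+4t\log_2H=O(\alpha^2\gamma\log2\alpha).\qquad∎$$
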